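# Optimal Event-Triggered Impulsive Control of Fully Actuated Systems with Unknown Commensurate Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many control updates are needed to stabilize a class of uncertain nonlinear time-delay systems exponentially. The plants are fully actuated and noise free, satisfy a one-sided linear growth bound, and have one constant delay or several commensurate ones. Among all deterministic controllers that combine impulses with sample-and-hold feedback, the optimal worst-case number of updates up to time $T$ is
$$\big(\kappa(\lambda+\gamma)+o(1)\big)\,\frac{T}{\log T}.$$
Here $\gamma$ is the prescribed decay rate, $\lambda>-\gamma$ is the worst open-loop growth rate, and $\kappa$ is the ratio of the largest delay to the greatest common divisor $d$ of the delays. The optimum is attained by one Zeno-free event-triggered algorithm, which is given $\gamma$ and the norm of the initial function, but neither the delays nor the growth constants. In contrast, a schedule of update times that is fixed in advance and has zero lower density fails for almost every $d$. A sublinear number of updates is compatible with a prescribed minimum inter-execution time exactly when that time is at most $d$.

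## 1. Introduction

The purpose of event-triggered control is to save control updates. Many designs certify stability together with a positive lower bound $h$ on the inter-execution times [1]. This gives at most $1+T/h$ updates up to time $T$, the same order as periodic control. Whether events really help depends on the problem. They gain a constant factor for a noisy integrator [2], whereas in the setting of [3] they cannot improve the $\ell_2$ gain of optimal periodic control at a smaller average rate.

For time-delay systems, even the exclusion of Zeno behavior is delicate. Zhang and Gharesifard [4] showed that the rule of [1] can produce Zeno behavior in a scalar linear delay equation. They restored a minimum inter-execution time by combining held feedback with impulses, and observed that their scheme uses fewer updates than periodic impulsive control. Triggers with decaying thresholds were developed in [5, 6, 7], and event-triggered impulses in [8]. Sufficient conditions for stabilization by impulses at prescribed times go back at least to [9, 10]. These works do not determine how many updates are necessary, or how much is gained by choosing their times online.

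In this paper we answer both questions for fully actuated, noise-free plants with constant commensurate delays and a one-sided linear growth bound. As in [4], the controller does not know the delays. There are three results.

1. An event-triggered impulsive algorithm achieves the decay rate $\gamma$ with at most $(\kappa(\lambda+\gamma)+o(1))T/\log T$ updates, so its average update rate tends to zero. It respects any prescribed minimum inter-execution time $h_0\le d$ (Theorem 1).
2. No deterministic hybrid controller has a better worst-case constant, even if it knows the delays and the growth constants. If $h_0>d$, linearly many updates are necessary (Theorem 2).
3. Any predetermined schedule of zero lower density fails for almost every $d$ (Theorem 3).

Thus, when the delay is unknown, event triggering saves a factor of order $\log T$ over time triggering. To leading order, it also removes the entire cost of not knowing the delay.

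The algorithm resets the state in long bursts. If the spacing of the resets equals $d$, the solution decays factorially, for the classical reason that a Volterra operator is quasinilpotent. The difficulty is to find $d$. A burst of $J$ resets needs its spacing to an accuracy of roughly $1/J$, and an uncertain plant can make many wrong spacings look correct. We show that always using the smallest spacing not yet contradicted by the data loses only a lower-order amount of contraction.

Some ingredients have well-known relatives. Discarding hypotheses that contradict the data is the principle of unfalsified control [11]. Alternating action and rest in step with a known delay appears in act-and-wait control [12]. Our wake-up condition is a decaying threshold of the kind used in [7, 8].

## 2. Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, and let $\|\varphi\|_\tau$ be the supremum norm of a continuous function $\varphi:[-\tau,0]\to\mathbb R^n$. Consider the hybrid control system
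$$
\begin{cases}
\dot x(t)=f\big(t,x(t),x(t-r_1),\dots,x(t-r_\ell)\big)+Bu_i, & t\in[t_i,t_{i+1}),\\
x(t_i)=x(t_i^-)+Bv_i,\\
x(t)=\varphi(t), & t\in[-\tau,0),
\end{cases}\tag{1}
$$
with update times $0=t_0<t_1<\cdots$. Solutions are right-continuous.

**Assumption 1.** The matrix $B$ has rank $n$. The delays are $r_j=k_jd$, where $d>0$ and the $k_j$ are distinct positive integers with greatest common divisor one.

We write $\kappa=\max_jk_j$ and $\tau=\kappa d$. For a single delay, $\kappa=1$ and $d$ is the delay.

Given $a\in\mathbb R$ and $b_1,\dots,b_\ell>0$, let $\mathcal F$ be the class of functions $f$ that satisfy
$$
x^\top f(t,x,\zeta_1,\dots,\zeta_\ell)\le a\|x\|^2+\|x\|\sum_jb_j\|\zeta_j\|, \tag{2}
$$
are measurable in $t$, and are locally Lipschitz in the other arguments, uniformly on bounded time intervals.

Let $\lambda$ be the unique real root of $\lambda=a+\sum_jb_je^{-\lambda r_j}$. Fix a decay rate $\gamma>0$ and put
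$$
\Lambda=\lambda+\gamma,\qquad p_j=b_je^{-\lambda r_j},\qquad p=\sum_jp_j=\lambda-a,\qquad p_*=\min_jp_j .
$$
We assume $\Lambda>0$, since otherwise no control is needed.

**Definition 1.** A *hybrid controller* is a deterministic nonanticipative rule for choosing $u_i$, $v_i$ and $t_{i+1}\in(t_i,\infty]$. The values $u_i,v_i$ may depend on the whole trajectory before $t_i$, and the decision to update at time $t$ may depend on the whole trajectory before $t$.

**Definition 2.** A hybrid controller is *$\gamma$-stabilizing* if, for every $f\in\mathcal F$ and every $\varphi$, the update times do not accumulate and $\sup_{t\ge0}e^{\gamma t}\|x(t)\|<\infty$. We write
$$
N(T)=\#\{i:t_i\le T\},\qquad \mathcal N(T)=\sup_{f\in\mathcal F,\ \varphi}N(T).
$$

A *reset* is an update with $u_i=0$ and $x(t_i)=0$. Resets are available because $B$ has rank $n$.

**Remark 1.** Full actuation is implicit in the usual contraction condition on impulses, such as condition (ii) of [4, Theorem 2], when that condition is imposed at every state. Indeed, iterating the jump map then drives any $x$ to zero within $x+\operatorname{Im}B$.

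We use the following standard comparison principle.

**Lemma 1.** Let $(\mathcal Ly)(t)=c_0y(t)+\sum_{j\ge1}c_jy(t-\rho_j)$ be a finite sum with $c_j\ge0$ and $\rho_j>0$ for $j\ge1$. Let $S$ be a locally finite union of compact intervals, possibly points. Let $y,\bar y$ be locally bounded and right-continuous. Suppose that on $(s,s')\setminus S$ they are locally absolutely continuous, with $\dot y\le\mathcal Ly$ and $\dot{\bar y}\ge\mathcal L\bar y$ almost everywhere. If $y\le\bar y$ on $[s-\max_j\rho_j,s]$ and on $S\cap(s,s')$, then $y\le\bar y$ on $(s,s')$.

*Proof.* Apply variation of constants to $\bar y-y$ on each component of $(s,s')\setminus S$, advancing in steps of length $\min_j\rho_j$. ∎

Suppose that all updates are resets. By (2),
$$
\frac{d}{dt}\|x(t)\|\le a\|x(t)\|+\sum_jb_j\|x(t-r_j)\|\quad\text{a.e.} \tag{3}
$$
Hence $e^{-\lambda t}\|x(t)\|$ is a subsolution of
$$
\dot z(t)=-pz(t)+\sum_jp_jz(t-r_j). \tag{4}
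$$
Constants solve (4). By Lemma 1, solutions of (1) are global, and
$$
W(t):=\sup_{t-\tau\le s<t}e^{-\lambda s}\|x(s)\|\ \text{ is nonincreasing},\qquad \|x(t)\|\le e^{\lambda t}W(t). \tag{5}
$$

## 3. Event-Triggered Impulsive Control Algorithm

We state the algorithm in Subsection 3.1, estimate the effect of one burst in Subsection 3.2, and prove stability and count the updates in Subsection 3.3.

### 3.1. Bursts with Unknown Delays

The algorithm is given $\gamma$, the number $\|\varphi\|_\tau$, and a minimum inter-execution time $h_0\ge0$. The choice $h_0=0$ requires no information on the delays. If $\varphi=0$, the state stays at zero and no update is made after $t_0$, so we assume $\varphi\ne0$.

For an integer $J\ge3$, put
$$
A=1+\log\log J,\qquad \varepsilon=\frac{(\log J)^3}{J}.
$$
A *candidate* is a pair $(k,h)$, where $k$ is an integer with $1\le k\le A$, and $h$ is a multiple of $\varepsilon$ with $\max\{h_0,1/A\}\le h\le A$. Candidates are ordered first by $k$ and then by $h$.

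During a burst that starts at time $\sigma$, we say that $(k,d')$ *fits up to time $t$* if
$$
\frac{d}{ds}\|x(s)\|\le A\sum_{j=0}^k\|x(s-jd')\|\quad\text{for a.e. }s\text{ with }\sigma+kd'\le s\le t. \tag{6}
$$
Since resets only decrease $\|x\|$, this is equivalent to its integrated form and requires no differentiation. A candidate $(k,h)$ is *viable* at time $t$ if $(k,d')$ fits up to time $t$ for some $d'\in(h-\varepsilon,h]$.

---

**Burst-and-Rest Strategy (Burst-ET)**

Let $J_m=\lceil e^{\sqrt m}\rceil$, $g_m=J_m\log J_m$ and $\sigma_1=0$. For $m=1,2,\dots$:

1. *Burst.* Starting at $\sigma_m$, with $J=J_m$, perform the following cycle $J$ times. Reset the state, select the first viable candidate $(k,h)$, and wait for time $h$. If no candidate is viable, wait for time $h_0+1$. Let $\sigma_m'$ be the end of the last wait.

2. *Rest.* Apply no control until
$$
\sigma_{m+1}=\inf\big\{t\ge\sigma_m':\ \|x(t^-)\|\ge\|\varphi\|_\tau\,e^{-\gamma t-g_{m+1}}\big\}.
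$$

---

### 3.2. Contraction during a Burst

The next lemma is the main step. The idea is that the spacings selected later in a burst also fit the earlier data. They therefore constrain the plant while a wrong spacing is in use.

**Lemma 2.** Let Assumption 1 hold and $h_0\le d$. There are constants $C$ and $J_*$, independent of $f\in\mathcal F$ and $\varphi$, such that every burst of $J\ge J_*$ cycles, lasting from $\sigma$ to $\sigma'$, satisfies
$$
W(\sigma')\le W(\sigma)\exp\Big(-\frac1\kappa J\log J+CJ\log\log J\Big).
$$

*Proof.* Throughout, $J$ is large and all implied constants are independent of $f$ and $\varphi$. We may assume $W(\sigma')>0$.

Let $h^*$ be the least multiple of $\varepsilon$ with $h^*\ge d$. For large $J$, the pair $(\kappa,h^*)$ is a candidate and $A\ge\max\{a,b_1,\dots,b_\ell\}$. By (3), this candidate is always viable. Hence every selected candidate has $k\le\kappa$.

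Viability, once lost, is not regained within the burst, so the selected candidates are nondecreasing. A *run* is a maximal sequence of consecutive cycles with the same candidate. There are at most $\kappa A/\varepsilon$ runs.

**Step 1: decay just after the resets.** Consider a run of $\nu+1$ cycles with candidate $(k,h)$, starting at time $s$. Put $y(t)=\|x(s+t)\|$. Then $y$ vanishes at $0,h,\dots,\nu h$, and some $(k,d')$ with $d'\in(h-\varepsilon,h]$ fits up to time $s+\nu h$. Define
$$
M=e^{\lambda s+|\lambda|kh}W(s),\qquad K=\frac1{k\varepsilon},\qquad \theta=\Big(\frac{eA(k+1)}{K}\Big)^{1/k}<1,
$$
and
$$
\bar y(ih+u)=M\theta^{i-k}e^{Ku}\qquad(i=0,1,\dots,\quad 0\le u<h).
$$
By (5), $y\le M\le\bar y$ on $[0,kh]$.

Let $t=ih+u$ with $i\ge k$, and let $0\le j\le k$. Then
$$
t-jd'=(i-j)h+u+j(h-d').
$$
This point has the form $i'h+u'$ with $i'\ge i-k$, $0\le u'<h$ and $u'\le u+k\varepsilon$. Therefore $\bar y(t-jd')\le e\theta^{-k}\bar y(t)$, and
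$$
A\sum_{j=0}^k\bar y(t-jd')\le K\bar y(t)=\dot{\bar y}(t).
$$
Lemma 1 gives $y\le\bar y$ on $[0,\nu h)$.

For $w\ge0$, let $\Phi(w)$ be the least nonnegative number such that
$$
y(ih+u)\le M\theta^{i-k}e^{\Phi(w)}\quad\text{whenever }0\le i<\nu,\ \ 0\le u\le w,\ \ u<h. \tag{7}
$$
The function $\Phi$ is nondecreasing, and it is constant for $w\ge h$. We have shown that
$$
\Phi(w)\le\frac{w}{k\varepsilon}. \tag{8}
$$

**Step 2: a larger spacing that fits spreads the decay.** Suppose that $(k,h+\delta)$ fits up to time $s+\nu h$, where $0<\delta\le A$. We claim that
$$
\Phi(w+\delta)\le\Phi(w)+2\log J\qquad\text{for all }w\ge k\delta. \tag{9}
$$
The case $w\ge h$ is trivial. Indices $i<k$ satisfy (7) automatically, because $y\le M$ on $[0,kh]$. So let $t=ih+u$ with $k\le i<\nu$, $w\le u\le w+\delta$ and $u<h$.

Since $t\ge k(h+\delta)$, inequality (6) applies. For $1\le j\le k$,
$$
t-j(h+\delta)=(i-j)h+(u-j\delta),\qquad 0\le u-j\delta\le w .
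$$
By (7) and the inequality $Ak\theta^{-k}\le1/\varepsilon$,
$$
\dot y(t)\le Ay(t)+\varepsilon^{-1}M\theta^{i-k}e^{\Phi(w)}.
$$
Integrating from $ih+w$ gives
$$
y(t)\le e^{A\delta}(1+\delta/\varepsilon)\,M\theta^{i-k}e^{\Phi(w)}.
$$
Since $A^2+\log(1+A/\varepsilon)\le2\log J$, claim (9) follows.

**Step 3: the total loss over all runs.** Fix $k$. Let $H$ be the set of spacings selected with this $k$, and write $\Phi_h$ for the function belonging to the run with spacing $h\in H$.

Take $w\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $w\le A$. Cover $[0,A]$ by at most $2A/w$ disjoint half-open intervals of length $w$. For $h\in H$, let $h+\Delta_h$ be the largest element of $H$ in the same interval as $h$. We claim that
$$
\Phi_h(2kw)\le\Phi_h(kw)+\frac{9kw\log J}{\Delta_h+\varepsilon}. \tag{10}
$$

If $\Delta_h\le\varepsilon$, this follows from (8). Otherwise $2\varepsilon\le\Delta_h<w$. The candidate $(k,h+\Delta_h)$ is selected after the run with spacing $h$ has ended. Hence $(k,h+\delta)$ fits throughout that run for some $\delta\in[\Delta_h/2,\Delta_h]$. Applying (9) at most $3kw/\Delta_h$ times proves (10).

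Within one covering interval, the numbers $\Delta_h$ are distinct multiples of $\varepsilon$ smaller than $w$. The sum of $1/(\Delta_h+\varepsilon)$ over that interval is therefore $O(\varepsilon^{-1}\log J)$. Summing (10) gives
$$
\sum_{h\in H}\big(\Phi_h(2kw)-\Phi_h(kw)\big)=O\big(A\varepsilon^{-1}(\log J)^2\big).
$$
There are $O(\log J)$ values of $w$, the largest of which satisfies $2w>A$. Also $\Phi_h(k\varepsilon)\le1$ by (8). Summing over $w$ and over $k\le\kappa$, we obtain
$$
\sum_{\text{runs}}\Phi(h)=O\big(A\varepsilon^{-1}(\log J)^3\big)=O(AJ). \tag{11}
$$

**Step 4: conclusion.** Each run satisfies
$$
\log\frac{W(s)}{W(s+\nu h)}\ge(\nu-\tau A-1-k)\log\frac1\theta-|\lambda|(\nu+k)A-\Phi(h). \tag{12}
$$
If $\nu h\ge\tau$, this follows from (7), because the points of $[\nu h-\tau,\nu h)$ have index $i\ge\nu-\tau A-1$. If $\nu h<\tau$, the right side is nonpositive and (5) applies.

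Moreover,
$$
\kappa^{-1}\log J-O(\log\log J)\le\log(1/\theta)\le\log J,\qquad J-\kappa A/\varepsilon\le\sum_{\text{runs}}\nu\le J .
$$
Add (12) over all runs, using (5) and (11). The terms of size $O(A\log J)$ per run contribute $O(A^2\varepsilon^{-1}\log J)=O(J)$. The result is
$$
\log\frac{W(\sigma)}{W(\sigma')}\ge\frac1\kappa J\log J-O(J\log\log J).\qquad∎
$$

### 3.3. Stability Analysis and the Number of Updates

**Theorem 1.** Let Assumption 1 hold, $\Lambda>0$ and $0\le h_0\le d$. Then Burst-ET has the following properties.

(i) There is no Zeno behavior, and all inter-execution times are at least $h_0$.

(ii) There is a constant $M_0$ such that $\|x(t)\|\le M_0\|\varphi\|_\tau e^{-\gamma t}$ for all $f\in\mathcal F$, all $\varphi$ and all $t\ge0$.

(iii) $\displaystyle\limsup_{T\to\infty}\frac{\mathcal N(T)\log T}{T}\le\kappa\Lambda$.

*Proof.* By Lemma 2 and (5), there are numbers $c_m\ge0$, independent of $f$ and $\varphi$, such that
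$$
W(\sigma_m')\le e^{-c_m}W(\sigma_m),\qquad c_m\sim g_m/\kappa .
$$
Burst $m$ lasts at most $D_m=J_m(2+h_0+\log\log J_m)=o(g_m)$. Put
$$
Q(t)=\log\frac{e^{\Lambda t}W(t)}{\|\varphi\|_\tau}.
$$
By (5), $e^{\gamma t}\|x(t)\|\le e^{Q(t)}\|\varphi\|_\tau$, and $Q(t)\le Q(s)+\Lambda(t-s)$ for $t\ge s$. Also $Q(0)\le|\lambda|\tau$.

Once the rest after burst $m$ has lasted for time $\tau$, the triggering rule gives $Q\le-g_{m+1}+\Lambda\tau$. Hence, on the whole rest including its endpoint,
$$
Q(t)\le\max\big\{Q(\sigma_m)+\Lambda D_m-c_m,\ -g_{m+1}\big\}+\Lambda\tau. \tag{13}
$$
Since $g_{m+1}/g_m\to1$, all large $m$ satisfy
$$
g_{m+1}-g_m+\Lambda D_m-c_m+\Lambda\tau\le0 .
$$
Induction in (13) now gives a constant $C$, independent of $f$ and $\varphi$, such that $Q\le C-g_m$ at $\sigma_m$ and on the preceding rest. This includes a rest that never ends. During burst $m$ we have $Q\le C-g_m+\Lambda D_m$, which is bounded above in $m$. Thus $Q$ is uniformly bounded above.

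If $m\ge2$ and $\sigma_m<\infty$, the triggering rule gives $Q(\sigma_m)\ge-g_m$. On the other hand,
$$
Q(\sigma_m)\le|\lambda|\tau+\Lambda\sigma_m-\sum_{i<m}c_i .
$$
Let $G_m=\sum_{i\le m}J_i$. Comparison with integrals yields
$$
G_m\sim2\sqrt m\,e^{\sqrt m},\qquad \sum_{i<m}g_i\sim2m\,e^{\sqrt m}\sim G_m\log G_m,\qquad g_m=o(G_m\log G_m).
$$
Consequently, uniformly in $f$ and $\varphi$,
$$
\kappa\Lambda\sigma_m\ge(1-o(1))\,G_m\log G_m\qquad(m\to\infty). \tag{14}
$$

In particular, the update times do not accumulate. The bound $h_0$ holds by construction, so (i) and (ii) are proved. If $m$ is the last burst begun by time $T$, then $N(T)\le G_m$ and $\sigma_m\le T$. Inverting (14) gives (iii). ∎

**Remark 2.** Theorem 1 concerns an idealized loop. It uses exact resets, exact measurements, and an exact evaluation of the test (6) on a stored record of $\|x\|$. The rests become arbitrarily long, and we claim no robustness to persistent disturbances. Unlike [4], we do not cover time-varying delays or general Razumikhin functions.

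## 4. Optimality and Comparison with Time-Triggered Control

The controllers in this section may know $a$, the $b_j$ and the delays, and may use arbitrary impulses and held inputs.

### 4.1. A Worst-Case Plant

Let $S\subset[0,\infty)$ be a locally finite union of compact intervals with $0\in S$. Let $z_S$ be the right-continuous function that equals $1$ on $(-\infty,0)$, vanishes on $S$, and solves (4) outside $S$. By Lemma 1, $0\le z_S\le1$. For bounded $S$, define
$$
Y(S)=-\log\limsup_{t\to\infty}z_S(t).
$$
Given update times $t_i$ and a number $\eta>0$, put
$$
\eta_i=2^{-i}\eta,\qquad S_T=\bigcup_{t_i\le T}[t_i,t_i+\eta_i].
$$

**Lemma 3.** Consider a $\gamma$-stabilizing hybrid controller with $\mathcal N(T)<\infty$ for all $T$, and let $\eta>0$. There are $f\in\mathcal F$, $\varphi$ and a constant $C$ such that the resulting update times satisfy
$$
Y(S_T)\ge\Lambda T-C\qquad\text{for all }T\ge0. \tag{15}
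$$

*Proof.* Let $\varphi(t)$ be $e^{\lambda t}$ times a unit vector. We construct $f$ one update at a time.

Suppose the update at $t_i$ has been made. If $Bu_i\ne0$, put $e_i=Bu_i/\|Bu_i\|$. Otherwise choose a unit vector $e_i$ with $e_i^\top x(t_i)\ge0$. Choose $K_i>|a|$ so large that
$$
e^{-K_i\eta_i}e_i^\top x(t_i)+\frac{1-e^{-K_i\eta_i}}{K_i}\|Bu_i\|\ge0. \tag{16}
$$
Until the next update, set
$$
f(t,x,\zeta_1,\dots,\zeta_\ell)=
\begin{cases}
-K_ix, & t_i\le t<t_i+\eta_i,\\
ax+e_i\sum_jb_j\|\zeta_j\|, & t\ge t_i+\eta_i .
\end{cases}
$$
Both expressions satisfy (2).

Each finite stage of the construction, continued forever, defines a plant in $\mathcal F$. By nonanticipativity, that plant produces the updates constructed so far. Since $\mathcal N$ is finite, the $t_i$ do not accumulate. The full construction therefore defines a plant $f\in\mathcal F$ with exactly these updates.

Let $S=\bigcup_TS_T$. Define $y=1$ for $t<0$, and $y(t)=\max\{0,e^{-\lambda t}e_i^\top x(t)\}$ on $[t_i,t_{i+1})$. By (16) and the choice of $f$, we have $e_i^\top x\ge0$ on $[t_i+\eta_i,t_{i+1})$. Since $e_i^\top Bu_i\ge0$ and $y(t)\le e^{-\lambda t}\|x(t)\|$, the function $y$ is a supersolution of (4) outside $S$. Lemma 1 and the stabilizing property give
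$$
z_S(t)\le y(t)\le e^{-\lambda t}\|x(t)\|\le C_1e^{-\Lambda t}\qquad(t\ge-\tau).
$$
The functions $z_{S_T}$ and $z_S$ agree up to time $T$. Comparison with a constant gives $z_{S_T}(t)\le C_1e^{-\Lambda(T-\tau)}$ for all $t\ge T$, which is (15). ∎

**Remark 3.** If $n\ge2$, the damping intervals can be omitted by choosing $e_i\perp Bu_i$ with $e_i^\top x(t_i)\ge0$. The worst-case plant is then globally Lipschitz.

We bound $Y$ from above by moving forward in time with two kinds of steps.

**Lemma 4.** Let $U=-\log z_S$.

(a) If $s\le t$ and $(s,t]\cap S=\emptyset$, then $U(t)\le U(s)+p\tau$.

(b) Let $0=R_0<R_1<\dots<R_k$, where each difference $R_i-R_{i-1}$ is one of the delays. Let $0<\xi\le1$. If all intervals $(s+R_i,s+R_i+\xi]$ are disjoint from $S$, then
$$
U(s+R_k+\xi)\le U(s)+p+\log k!+k\log\frac1{p_*\xi}.
$$

*Proof.* Outside $S$ we have $\dot z_S\ge-pz_S$. In (a), this gives $z_S\ge e^{-p\tau}z_S(s)$ on $[s,\min\{t,s+\tau\}]$. Comparison with a constant extends the bound to $[s,t]$.

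In (b), variation of constants gives, for $i\ge1$ and $0\le u\le\xi$,
$$
z_S(s+R_i+u)\ge p_*\int_0^ue^{-p(u-u')}z_S(s+R_{i-1}+u')\,du'.
$$
By induction, $z_S(s+R_i+u)\ge e^{-pu}(p_*u)^iz_S(s)/i!$. ∎

### 4.2. The Lower Bound for All Hybrid Controllers

**Theorem 2.** Let Assumption 1 hold and $\Lambda>0$. Every $\gamma$-stabilizing hybrid controller satisfies
$$
\liminf_{T\to\infty}\frac{\mathcal N(T)\log T}{T}\ge\kappa\Lambda .
$$
If its inter-execution times are always at least $h_0$ for some $h_0>d$, then $\liminf_{T\to\infty}\mathcal N(T)/T>0$.

*Proof.* We may assume that $\mathcal N$ is finite. Rescale time so that $d=1$, and apply Lemma 3 with $\eta=1/16$. Fix $T$, and write $N=N(T)$ and $S=S_T$. Thus $S$ is a union of $N$ update intervals whose lengths sum to at most $1/8$.

Choose an integer $F\ge1$ such that every integer at least $F$ is a sum of delays. Let $L>2F$ be a multiple of $\kappa$. Constants $C_L$ may depend on $L$ and the class $\mathcal F$, but not on $S$.

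**Step 1: choice of a grid.** Put $\varepsilon=1/(16N)$ and $s_m=\omega+m(L+\varepsilon)$ for $m\in\mathbb Z$, where $\omega$ is uniformly distributed on $[0,1]$. Call $[s_m,s_{m+1}]$ *block $m$*.

Let $n_m$ be the number of update intervals that meet $[m(L+\varepsilon),(m+1)(L+\varepsilon)+1]$. This set contains block $m$ and does not depend on $\omega$. Each update interval is counted at most twice, so $\sum_mn_m\le2N$.

Call the block *occupied* if $n_m>0$. In that case, let $\delta_m\le1/2$ be the distance from $s_m+\mathbb Z$ to the union of these $n_m$ intervals. A union bound gives
$$
\mathbb P\{\delta_m\le\varepsilon\text{ for some occupied }m\}\le2\big(\tfrac18+2N\varepsilon\big)=\tfrac12 .
$$
Also $\mathbb P\{0<\delta_m\le u\}\le2n_mu$, so $\mathbb E\big[\mathbf 1_{\{\delta_m>0\}}\log(1/\delta_m)\big]\le2n_m$. By Markov's inequality, the sum of these variables exceeds $12N$ with probability at most $1/3$. We can therefore fix $\omega$ such that
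$$
\delta_m>\varepsilon\ \text{ for all occupied }m,\qquad\sum_{m\text{ occupied}}\log\frac1{\delta_m}\le12N. \tag{17}
$$

**Step 2: crossing an occupied block.** Call an occupied block *full* if each cell $(s_m+i,s_m+i+1)$ with $F\le i\le L-F-1$ meets $S$.

*Case I: the block is full.* Apply Lemma 4(b) with $L/\kappa$ copies of the largest delay and $\xi=\varepsilon$. The required intervals miss $S$ by (17). Hence
$$
U(s_{m+1})\le U(s_m)+\frac L\kappa\log N+C_L. \tag{18}
$$
Since $\delta_m>0$, an update interval that meets one of the cells is contained in it. A full block therefore contains at least $L-2F$ update intervals, and there are at most $N/(L-2F)$ full blocks.

*Case II: one of these cells, say cell $i$, misses $S$.* Put $\xi=\delta_m/2$. Both $i$ and $L-i-1$ are sums of delays. Move through the points
$$
s_m\ \to\ s_m+i+\xi\ \to\ s_m+i+1-\xi\ \to\ s_m+L\ \to\ s_{m+1}.
$$
The first and third moves use Lemma 4(b), with at most $L$ delays in total. Their intervals lie in the block and within distance $\xi$ of $s_m+\mathbb Z$, so they miss $S$. The second move uses Lemma 4(a) inside cell $i$. The fourth uses Lemma 4(a) and $\varepsilon<\delta_m$. Thus
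$$
U(s_{m+1})\le U(s_m)+L\log\frac1{\delta_m}+C_L. \tag{19}
$$

**Step 3: summation.** There are at most $2N$ occupied blocks, and at most $2N+1$ maximal stretches of unoccupied blocks. By Lemma 4(a), each stretch increases $U$ by at most $p\tau$. Since $U=0$ at negative times, (15) and (17)–(19) give
$$
\Lambda T-C\le Y(S_T)\le\frac{L}{\kappa(L-2F)}\,N\log N+C_LN .
$$
Letting $T\to\infty$ and then $L\to\infty$ proves the first assertion.

Finally, suppose the inter-execution times are at least $h_0>1$. A full block requires $(L-2F-1)h_0<L-2F$, which fails for large $L$. For such an $L$ only Case II occurs, and $\Lambda T-C\le C_LN(T)$. ∎

Together, Theorems 1 and 2 show that for every $h_0\in[0,d]$, Burst-ET satisfies
$$
\mathcal N(T)\sim\kappa(\lambda+\gamma)\,\frac{T}{\log T}.
$$
Neither the constant nor the range of $h_0$ can be improved.

### 4.3. Predetermined Update Times

**Theorem 3.** Fix $a$, the $b_j$, the integers $k_j$ and $\gamma$. Let $0=t_0<t_1<\cdots$ be a fixed sequence without accumulation points such that $\liminf_{T\to\infty}N(T)/T=0$. Then, for almost every $d>0$ with $\Lambda>0$, no hybrid controller with these update times is $\gamma$-stabilizing. This holds even if the feedback laws for $u_i$ and $v_i$ are designed with knowledge of $d$.

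*Proof.* We use $\tau=\kappa d$ as the parameter and restrict it to $I=[\alpha,\beta]\subset(0,\infty)$. Constants $C$ below are uniform for $\tau\in I$ and independent of $T$. Fix $0<\eta<\min\{1,\alpha\}$. The set
$$
E=\bigcup_{i\le l}\,[t_l-t_i,\ t_l-t_i+\eta_l]
$$
has measure at most $\sum_l(l+1)\eta_l\le4\eta$. For $\tau\in I\setminus E$, no point $t_i+\tau$ belongs to $S_T$.

Fix such a $\tau$ and put $s_0=-1$. Given $s_{k-1}\notin S_T$, let $\sigma_k$ be the first point of $S_T$ after $s_{k-1}$, and stop if there is none. Then $\sigma_k$ is an update time. Put $s_k=\sigma_k+\tau$. The construction stops after at most $N(T)$ steps.

Let $\delta_k=\min\{1,\operatorname{dist}(s_k,S_T)\}$, so that $\delta_0=1$. With $\xi=\frac12\min\{\delta_{k-1},\delta_k\}$, move through
$$
s_{k-1}\ \to\ \sigma_k-2\xi\ \to\ s_k-\xi\ \to\ s_k,
$$
using Lemma 4(a), then Lemma 4(b) with the single delay $\tau$, and then Lemma 4(a) again. After the last step, Lemma 4(a) applies to all later times. Hence
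$$
Y(S_T)\le CN(T)+2\sum_k\log\frac1{\delta_k}.
$$

For each integer $m$, let $n_m$ be the number of update times in $[m-1,m+\beta+2]\cap[0,T]$. Let $E_m$ be the union of the intervals $[t_l-t_i,t_l-t_i+\eta_l]$ over all pairs of these times. It consists of at most $n_m^2$ intervals, does not depend on $\tau$, and is disjoint from $I\setminus E$.

If $\sigma_k\in[m,m+1)$, then $\delta_k\ge\min\{1,\operatorname{dist}(\tau,E_m)\}$. At most $1+1/\alpha$ of the $\sigma_k$ lie in this interval. With $\log^+=\max\{\log,0\}$, it follows that
$$
Y(S_T)\le\Psi_T(\tau):=CN(T)+C\sum_{m:\,n_m>0}\log^+\frac1{\operatorname{dist}(\tau,E_m)}.
$$
For $n_m>0$,
$$
\int_{I\setminus E}\log^+\frac1{\operatorname{dist}(\tau,E_m)}\,d\tau
\le\int_0^\infty\min\{|I|,\,2n_m^2e^{-u}\}\,du
\le2|I|\log n_m+2\le Cn_m .
$$
Since $\sum_mn_m\le CN(T)$, we obtain $\int_{I\setminus E}\Psi_T\,d\tau\le CN(T)$.

Choose a sequence $T\to\infty$ along which $N(T)/T\to0$. By Fatou's lemma, $\liminf\Psi_T(\tau)/T=0$ along this sequence for almost every $\tau\in I\setminus E$. For such a $\tau$ with $\Lambda>0$, inequality (15) fails. By Lemma 3, no controller with these update times is $\gamma$-stabilizing.

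The exceptional values in $I$ thus have outer measure at most $4\eta$. Let $\eta\to0$ and exhaust $(0,\infty)$ by such intervals. ∎

**Remark 4.** Linear order is attainable by a fixed schedule. Under resets of period $h$, inequality (3) gives
$$
e^{\gamma t}\|x(t)\|\le he^{(|a|+\gamma)h+\gamma\tau}\Big(\sum_jb_j\Big)\sup_{-\tau\le s<t}e^{\gamma s}\|x(s)\| .
$$
A small enough $h$ is therefore $\gamma$-stabilizing for all delays in a given bounded range. For a nondegenerate compact interval of possible $d$ on which $\Lambda>0$, the optimal orders are thus $T$ for time triggering and $T/\log T$ for event triggering. Theorem 3 does not exclude a sparse schedule tuned to one known delay.

## 5. An Illustrative Example

The example of [4] has the open-loop dynamics
$$
\dot x(t)=-0.1\,x(t-16).
$$
The hybrid design there certifies minimum inter-execution times below $1.3$, and its simulation uses $0.666$.

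This plant belongs to the class $\mathcal F$ with $a=0$, $b_1=0.1$, $d=16$ and $\kappa=1$. The equation $\lambda=0.1e^{-16\lambda}$ gives $\lambda\approx0.0471$. By Theorems 1 and 2, the optimal worst-case count for this class is asymptotic to $(\lambda+\gamma)T/\log T$. Burst-ET attains it with any prescribed $h_0\le16$, while every $h_0>16$ forces linear growth. These lower bounds concern the class, and not this one linear plant.

The effect of a correctly spaced burst can be seen directly. With resets at $0,16,32,\dots$, induction in (3) gives
$$
|x(16(i-1)+u)|\le\frac{(0.1u)^i}{i!}\,\|\varphi\|_\tau\qquad(i\ge1,\quad 0\le u<16).
$$
After $100$ cycles, the norm of the history is at most $1.6^{100}/100!<e^{-316}$ times its initial value. By (5), a rest of length $6400$ multiplies it by at most $e^{6416\lambda}<e^{303}$. Hence $100$ resets in every $8000$ time units stabilize the whole class exponentially. The size of these factors also illustrates the precision assumed in Remark 2.

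## 6. Conclusions

For fully actuated, noise-free plants with commensurate constant delays and the growth bound (2), the optimal worst-case number of hybrid control updates is asymptotic to $\kappa(\lambda+\gamma)T/\log T$. One event-triggered algorithm attains it without knowing the delays or the growth constants, while a predetermined schedule that serves an interval of delays needs linearly many updates. Held inputs do not improve the constant. The corresponding questions for underactuated plants, noisy measurements and slowly varying delays are not settled here.
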